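# A DIRECT PROOF OF THE MINTY OPTIMALITY CONDITION IN QUASICONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $f$ be a lower semicontinuous quasiconvex function on a $\partial$-reliable Banach space, with $\partial f$ contained in the dag subdifferential. Hassouni and Jaddar showed that a point of an open convex set minimizes $f$ over that set if and only if it solves the Minty variational inequality for $\partial f$ there. We give a short proof under the same hypotheses. It applies Ekeland's principle once, to an explicit Lipschitz perturbation, and needs no mean value theorem and no barrier function.

*Key words and phrases:* Quasiconvex, Pseudoconvex, Abstract subdifferential, Minty variational inequality, Ekeland's principle.

*2020 Mathematics Subject Classification.* 90C26, 49J52, 26B25.

## 1. INTRODUCTION

A stationary point of a quasiconvex function need not be a minimum, so a first order test for optimality has to use subgradients at other points as well. Hassouni and Jaddar [4, Theorem 4.2] proved that the Minty variational inequality is an exact test on open convex sets. Their result holds for lower semicontinuous quasiconvex functions, in the abstract setting recalled in Section 2.

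The difficult half is sufficiency. In [4] it rests on Penot's version [9] of Zagrodny's mean value theorem [11]. Under somewhat different axioms, Jules and Lassonde [7] derived it from an estimate of the directional derivative, and Ivanov and Zlateva [6] obtained the global case by means of barrier functions. The latter argument is the closest to ours.

In this paper we prove the theorem of [4] at full strength from the definitions and Ekeland's principle. The statement is known, and our contribution is the proof. We add to a truncation of $f$ a convex function of the form
$$2\delta\|\cdot-\bar x\|+K\operatorname{dist}(\cdot,[a,\bar x]),$$
with $\delta$ and $K$ fixed once and for all, and apply Ekeland's principle with the smaller slope $\delta$. If $f(a)<f(\bar x)$, the resulting point already leads to a violation of the Minty inequality. Necessity is read off the definition of the dag subdifferential.

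Section 2 contains the definitions and the main lemma. Section 3 deals with subgradients of quasiconvex and pseudoconvex functions, and Section 4 with the optimality conditions. The whole proof of the main result, Theorem 4.2, consists of Lemma 2.2, Lemma 3.1 and the few lines of Section 4.1. The subsections on pseudoconvexity are further applications.

## 2. PRELIMINARIES

Throughout, $X$ is a real Banach space with dual $X^*$. Functions take values in $\mathbb R\cup\{+\infty\}$, $\operatorname{dom}f$ is the set where $f$ is finite, and l.s.c. means lower semicontinuous. We write $[a,b]$ for the closed segment and $[a,b[$ for $[a,b]\setminus\{b\}$.

The following two definitions give the framework of [4, 9].

**Definition 2.1.** A *subdifferential* $\partial$ assigns to each l.s.c. function $f$ and each $x\in X$ a set $\partial f(x)\subset X^*$, subject to these rules:

- **(P1)** For convex $f$, it is the subdifferential of convex analysis.
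- **(P2)** $0\in\partial f(x)$ at every local minimum $x\in\operatorname{dom}f$.
- **(P3)** $\partial f(x)=\partial g(x)$ if $f$ and $g$ agree near $x$ up to an additive constant.
- **(P4)** $\partial f(x)=\emptyset$ for $x\notin\operatorname{dom}f$.

**Definition 2.2.** The space $X$ is *$\partial$-reliable* if the following holds. Whenever $F$ is l.s.c., $h$ is convex and Lipschitz, and $F+h$ attains its minimum over $X$ at $w\in\operatorname{dom}F$, there are sequences
$$u_n\to w,\quad v_n\to w,\quad u_n^*\in\partial F(u_n),\quad v_n^*\in\partial h(v_n)\quad\text{with}\quad\|u_n^*+v_n^*\|\to0 .$$

The definition in [4] also imposes a condition on the values $F(u_n)$, which we do not need.

The *dag subdifferential* $\partial^\dagger f(x)$ is the set of $x^*\in X^*$ such that, for every $v\in X$,
$$\langle x^*,v\rangle\le f^\dagger(x,v):=\limsup_{t\downarrow0,\ y\to x}\frac{f(y+t(v+x-y))-f(y)}{t},$$
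where $y$ runs over $\operatorname{dom}f$. Requiring also $f(y)\to f(x)$ would only make $\partial^\dagger f$ smaller, so our results cover that convention too.

The one result we quote is Ekeland's principle.

**Theorem 2.1.** [3]. *Let $\varphi$ be l.s.c. and bounded below on $X$, let $a\in\operatorname{dom}\varphi$ and $\delta>0$. Then there is $w\in X$ such that $\varphi(w)\le\varphi(a)$ and $w$ minimizes $\varphi+\delta\|\cdot-w\|$ over $X$.*

The next lemma takes the place of the mean value theorem.

**Lemma 2.2.** *Let $X$ be $\partial$-reliable and $f$ l.s.c. Suppose that $f(a)<f(b)$, and let $U$ be an open set containing $[a,b[$. Then there are $u\in U$ and $u^*\in\partial f(u)$ with*
$$\langle u^*,b-u\rangle>0 .$$

*Proof.* Choose $\delta>0$ so small that
$$\lambda:=f(a)+2\delta\|a-b\|<f(b).$$
Since $f$ is l.s.c. and $[a,b]$ is compact, there is a real $m$ with $f>m$ on $[a,b]$. The function $F=\max\{f,m\}$ is l.s.c., bounded below, and equal to $f$ on the open set $V=U\cap\{f>m\}$.

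Let $d=\operatorname{dist}(\cdot,[a,b])$. The closed set $A=\{F\le\lambda\}\setminus V$ misses the compact set $[a,b]$, because $[a,b[\,\subset V$ and $F(b)>\lambda$. So we can fix $K>0$ with $m+Kd>\lambda$ on $A$. Put
$$g=2\delta\|\cdot-b\|+Kd .$$
Then $(F+g)(a)=\lambda$. By Theorem 2.1, there is a point $w$ with $(F+g)(w)\le\lambda$ which minimizes $F+h$, where
$$h=g+\delta\|\cdot-w\|$$
is convex and Lipschitz. In particular $F(w)\le\lambda$ and $m+Kd(w)\le\lambda$. Hence $w\ne b$ and $w\notin A$, so that $w\in V$ and
$$h(w)-h(b)=\delta\|w-b\|+Kd(w)>0. \tag{2.1}$$

Take the sequences given by Definition 2.2 for $F$, $h$ and $w$. By (P1), the $v_n^*$ are bounded by the Lipschitz constant of $h$ and satisfy $\langle v_n^*,v_n-b\rangle\ge h(v_n)-h(b)$. Therefore
$$\begin{aligned}
\langle u_n^*,b-u_n\rangle&=\langle v_n^*,v_n-b\rangle+\langle v_n^*,u_n-v_n\rangle+\langle u_n^*+v_n^*,b-u_n\rangle\\
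&\ge h(w)-h(b)+o(1).
\end{aligned}$$
For large $n$ this is positive by (2.1). Moreover $u_n\in V\subset U$, so $u_n^*\in\partial f(u_n)$ by (P3). □

Conclusions of this type are known; see [4, Lemma 2.2], [7, Theorem 3.3] and, for convex functions, Simons [10]. Penalizing the distance to a segment is the standard device in proofs of the mean value theorem [1, 11], and it is also used in [7]. The use of a convex perturbation that vanishes at $b$ and grows at least like $\|\cdot-b\|$ is found in Ivanov and Zlateva [6], who build on their work [5].

The saving lies in how these ideas are combined. The proof in [7] needs a one-dimensional mean value inequality, a Hahn–Banach functional, a sequence of penalized problems, and an analysis of the subgradients of the distance function. The proof in [6] constructs a barrier from the Minkowski functional of a tube and establishes its convexity and Lipschitz properties. It then splits subgradients by the convex sum rule along a sequence of Ekeland points, and finally lets the weight of the barrier tend to zero. Here the gap between the slopes $2\delta$ and $\delta$ gives the strict inequality (2.1) at a single Ekeland point. No penalty parameter is varied, and $h$ is never decomposed: its subgradient inequality at $b$ is enough.

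## 3. GENERALIZED CONVEX FUNCTIONS AND THEIR SUBDIFFERENTIALS

### 3.1. Quasiconvex Functions.

A function $f$ is *quasiconvex* if $f(z)\le\max\{f(x),f(y)\}$ whenever $z\in[x,y]$.

**Lemma 3.1.** *Let $f$ be l.s.c. and quasiconvex, with $\partial f\subset\partial^\dagger f$. If $f(z)\le f(y)$ for all $y$ near $x$, then $\langle x^*,z-x\rangle\le0$ for every $x^*\in\partial f(x)$.*

*Proof.* For $y\in\operatorname{dom}f$ near $x$ and $0<t\le1$, quasiconvexity gives $f(y+t(z-y))\le f(y)$. Thus the quotients defining $f^\dagger(x,z-x)$ are nonpositive, and $\langle x^*,z-x\rangle\le f^\dagger(x,z-x)\le0$. □

Lassonde makes the same computation for the Clarke subdifferential in the proof of [8, Theorem 2.1].

### 3.2. Pseudoconvex Functions and Pseudomonotonicity.

The two lemmas also give the characterization of pseudoconvexity in [4, Theorem 3.7], with one necessary correction. We call $f$ *pseudoconvex* if, for all $x,y\in X$ and $x^*\in\partial f(x)$,
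$$\langle x^*,y-x\rangle\ge0\ \Longrightarrow\ f(x)\le f(y).$$
By (P2), every local minimum in $\operatorname{dom}f$ of such a function is global. We call $\partial f$ *pseudomonotone* if, for all $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,
$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle>0 .$$
Finally, $f$ is *radially continuous* if its restriction to every line is continuous.

**Theorem 3.2.** *Let $X$ be $\partial$-reliable and $f$ l.s.c.*

- **i)** *If $f$ is pseudoconvex, $\operatorname{dom}f$ is convex and $\partial f\subset\partial^\dagger f$, then $f$ is quasiconvex and $\partial f$ is pseudomonotone.*
- **ii)** *If $\partial f$ is pseudomonotone and $f$ is radially continuous, then $f$ is pseudoconvex.*

*Proof.* **i)** For quasiconvexity we follow Daniilidis and Hadjisavvas [2]. Suppose that $b\in[x_1,x_2]$ and $f(b)>\mu:=\max\{f(x_1),f(x_2)\}$. Then $b\in\operatorname{dom}f$, and $b$ is not a global minimum, hence not a local one. Take an open ball $U$ centered at $b$ on which $f>\mu$, and $a\in U$ with $f(a)<f(b)$. Lemma 2.2 gives $u\in U$ and $u^*\in\partial f(u)$ with $\langle u^*,b-u\rangle>0$. Then $\langle u^*,x_i-u\rangle>0$ for some $i$, so $f(u)\le\mu$, a contradiction.

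Now suppose that $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$ satisfy $\langle x^*,y-x\rangle>0\ge\langle y^*,y-x\rangle$. Pseudoconvexity gives $f(y)\le f(x)\le f(y')$ for all $y'$ near $y$. So $y$, which lies in $\operatorname{dom}f$ by (P4), is a local and hence a global minimum. Lemma 3.1 with $z=y$ yields $\langle x^*,y-x\rangle\le0$, a contradiction.

**ii)** Suppose that $x^*\in\partial f(x)$, $\langle x^*,y-x\rangle\ge0$ and $f(y)<f(x)$. If $x^*=0$, let $U=X$. Otherwise let $U=\{u:\langle x^*,u-x\rangle>0\}$, and use radial continuity to move $y$ into $U$ while keeping $f(y)<f(x)$. In both cases $[y,x[\,\subset U$, so Lemma 2.2 gives $u\in U$ and $u^*\in\partial f(u)$ with $\langle u^*,x-u\rangle>0$. Pseudomonotonicity then gives $\langle x^*,x-u\rangle>0$, which is false for $u\in U$. □

Convexity of the domain is not assumed in [4, Theorem 3.7], but it cannot be dropped from i). On $X=\mathbb R$, let $f$ equal $0$ on $\{0,1\}$ and $+\infty$ elsewhere. At these two points $\partial f=\partial^\dagger f=\mathbb R$, and both are global minima, so $f$ is pseudoconvex. Yet $1\in\partial f(0)$ and $0\in\partial f(1)$ violate pseudomonotonicity. Theorem 4.2 below needs no such correction.

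## 4. OPTIMALITY CONDITIONS AND THE MINTY INEQUALITY

### 4.1. Quasiconvex Programming.

Let $S\subset X$ be open and convex, and let $\bar x\in S$. This covers both cases of [4], namely $S=X$ and $S$ an open convex neighborhood of $\bar x$. We compare the problem
$$\text{minimize } f(x)\ \text{ over } x\in S \tag{4.1}$$
with the Minty variational inequality
$$\langle x^*,x-\bar x\rangle\ge0\qquad\text{for all }x\in S,\ x^*\in\partial f(x). \tag{D}$$

As in [4, Proposition 4.1], sufficiency requires no generalized convexity.

**Proposition 4.1.** *Let $X$ be $\partial$-reliable, $f$ l.s.c. and $S$ open and convex. If $\bar x\in S$ satisfies* (D), *then $\bar x$ solves* (4.1).

*Proof.* If $f(a)<f(\bar x)$ for some $a\in S$, then Lemma 2.2 with $b=\bar x$ and $U=S$ contradicts (D). □

We come to the main result, which is [4, Theorem 4.2].

**Theorem 4.2.** *Let $X$ be a $\partial$-reliable Banach space, and let $f$ be l.s.c. and quasiconvex with $\partial f\subset\partial^\dagger f$. Let $S$ be open and convex, and let $\bar x\in S$. Then the following are equivalent:*

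- **i)** *$\bar x$ solves* (4.1).
- **ii)** *$\bar x$ satisfies* (D).

*Proof.* Proposition 4.1 shows that ii) implies i). Conversely, assume i) and let $x\in S$. Since $S$ is open, $f(\bar x)\le f(y)$ for all $y$ near $x$. Lemma 3.1 with $z=\bar x$ gives (D). □

In [4], the implication from i) to ii) uses the mean value theorem a second time, together with the quasimonotonicity of $\partial f$ and an auxiliary function for minima that are not strict. None of these is needed here.

### 4.2. Pseudoconvex Programming.

For pseudoconvex functions, the test on a neighborhood already decides global optimality.

**Corollary 4.3.** *Let $X$ be $\partial$-reliable, and let $f$ be l.s.c. and pseudoconvex, with convex domain and $\partial f\subset\partial^\dagger f$. Let $S$ be open and convex, and let $\bar x\in S\cap\operatorname{dom}f$. Then $\bar x$ satisfies* (D) *if and only if it minimizes $f$ over $X$.*

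*Proof.* By Theorem 3.2 i), $f$ is quasiconvex, so Theorem 4.2 applies. A solution $\bar x\in\operatorname{dom}f$ of (4.1) is a local minimum, and hence a global one. □
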